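# ON THE PRICE OF TRUNCATION IN THE IMPLEMENTATION OF OPTIMIZATION ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Many optimization algorithms call, at every iteration, for the limit of an infinite subprocedure, and whoever programs them must decide where to cut it off. Polak [1] gave adaptive and open loop truncation rules which preserve convergence. He also asked that an implementation be efficient, but gave no estimate of work. We shall determine, to within absolute constant factors, how much work must be lost when the right truncation points are not known in advance. We consider the following problem and algorithm.

**1.1. Abstract Problem:** Given a set $T$, a cost $c:T\to R^1$ with finite but unknown infimum $c^*$, and a point $z_0\in T$, construct points whose *error* $e(z)=c(z)-c^*$ is small. □

**1.2. Algorithm Model:**

0. Set $i=0$.
1. Select a positive integer $j$.
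2. Perform $j$ steps of a given subalgorithm, starting from $z_i$, and call the result $y$.
3. Set $z_{i+1}=y$ if $c(y)\le c(z_i)$, and $z_{i+1}=z_i$ otherwise. Increase $i$ by one and go to 1. □

The conceptual algorithm corresponds to $j=\infty$. Work is measured in steps of the subalgorithm.

Suppose that the error is to be halved $s$ times. A user who has analyzed the problem knows, for each halving, a sufficient truncation point and a sufficient number of iterations. These may vary arbitrarily from one halving to the next. Let $W_s$ be the work that this user can guarantee. An implementation which sees only the computed points and their costs has *overhead* $\rho$ if it never needs more than $\rho W_s$.

The least possible overhead depends on an exponent $\beta\in[1,\infty]$. Roughly, a fraction $x<1$ of the sufficient number of steps is assumed to give at least the fraction $x^\beta$ of the guaranteed decrease. When $\beta=\infty$, nothing is assumed about early truncation. With the precise definitions of Section 2, our results are as follows.

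(i) The least overhead of an implementation which is told $\beta$ and $s$ is of order $\log(1+\min\{\beta,s\})$. The lower bound allows randomization and backtracking. Thus, for $\beta=\infty$, relative accuracy $\varepsilon$ costs a factor of order $\log\log(1/\varepsilon)$.

(ii) One rule, which is told nothing, has overhead $O(\beta^2)$ for every finite $\beta$ and every $s$.

(iii) For $\beta\ge2$, no open loop rule has finite overhead. If the informed user needs at most $M\ge 2s$ iterations, the least open loop overhead is of order $\log M$.

(iv) When used to restart Nesterov's method, the rule in (ii) is optimal, to within an absolute constant, for all growth conditions of a convex cost at once. This statement concerns smooth problems of large dimension with known Lipschitz constant of the gradient, deterministic first order methods, and growth functions satisfying the mild conditions in (6.4).

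Optimal accuracy schedules for known error and cost models are computed in [2], [3]. For unknown models, the closest earlier work concerns restarting, the case of (1.2) in which the subalgorithm itself minimizes $c$. Optimal restart schedules under a known power growth condition go back to [4]. When the growth and $c^*$ are unknown, the grid search in [5] loses a squared logarithm of the iteration budget. The scheme in [6] covers general growth by running about $\log(1/\varepsilon)$ copies of the method. The schemes in [7], [8] adapt to power growth. The scheme in [9] adapts to quadratic growth by comparing successive decreases of the cost, an idea which we also use. We know of no earlier rule with constant overhead for arbitrary growth, and of no earlier lower bound such as the one in (i).

Two combinatorial devices are borrowed. The sequences in (3.3) are a variant of the universal restart sequence of [10], and they are the universal trees of height two discussed in [11]. The counting argument in Section 5 is of the kind used in those papers.

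Throughout, logarithms are to base 2, and $C$ denotes an absolute constant whose value may change.

## 2. EFFICIENCY OF AN IMPLEMENTATION

Let $y_j(z)$ be the point produced from $z$ by steps 2 and 3 of (1.2), so that $c(y_j(z))\le c(z)$. We call its computation a *run of length* $j$, and we call $c(z)-c(y_j(z))$ the *gain* of the run. Fix $\Delta_0>0$ with $\Delta_0\ge e(z_0)$, and set $\Delta_k=2^{-k}\Delta_0$. A point $z$ is in *stage* $k\ge1$ if $\Delta_k<e(z)\le\Delta_{k-1}$.

**2.1. Definition:** Let $\beta\in[1,\infty]$. A sequence of pairs of positive integers $(m_k,w_k)$ is a *profile of order* $\beta$ if, for all $k$, all $z$ in stage $k$ and all $j\ge1$,

$$e(y_j(z))\le\max\Big\{\Delta_k,\ e(z)-\frac{\Delta_k}{m_k}\min\{1,j/w_k\}^{\beta}\Big\}.\tag{2.2}$$

Here $1^\infty=1$, and $x^\infty=0$ for $x<1$. We set $a_k=m_kw_k$ and $W_s=a_1+\dots+a_s$. □

Thus $m_k$ runs of length $w_k$ cross stage $k$. Since the $m_k$ are arbitrary, the conceptual algorithm may converge arbitrarily slowly. A profile of order $\beta$ is also of every larger order. The *slowest algorithm* with a given profile and order is defined by $T=(0,\Delta_0]$, $c(z)=z$, $z_0=\Delta_0$ and equality in (2.2).

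**2.3. Proposition:** (a) Let $T$ be compact and $c$ continuous. Suppose that each $z$ with $e(z)>0$ has a neighborhood $U$, a $\delta>0$ and an integer $j_0$ such that every run of length at least $j_0$ from a point of $U$ gains at least $\delta$. Then there is a profile of order $\infty$.

(b) $W_s$ is the least work for which a given profile guarantees a point with error at most $\Delta_s$.

**Proof:** (a) Cover the compact set $\{\Delta_k\le e\le\Delta_{k-1}\}$ by finitely many of the neighborhoods. Take $w_k=\max j_0$ and $m_k=\lceil\Delta_k/\min\delta\rceil$, or $m_k=w_k=1$ if the set is empty.

(b) Sufficiency is clear. In the slowest algorithm, a run of length $j$ from stage $k$ gains at most $j\Delta_k/a_k$ and does not go below $\Delta_k$. Any chain of runs from $z_0$ to error $\Delta_s$ therefore spends at least $a_k$ in each stage $k\le s$. □

The local hypothesis in (a) is that of Theorem 4.3 of [1], with the minimizers of $c$ as the solution set.

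**2.4. Definition:** An *implementation* proceeds in units of work, indefinitely. Initially only $z_0$ is known. In each unit it either takes the first step of a new run from a known point, or advances any earlier run by one step. The resulting point $y_j(z)$ and its cost become known. Its choices may depend on the known points, their costs and a random seed. It has no other access to $T$, $c^*$, the subalgorithm or the profile.

Let $N_s$ be the work done until a point with error at most $\Delta_s$ is known. The *overhead* for $(\beta,s)$ is the supremum of $\mathbb E N_s/W_s$ over all problems, subalgorithms and profiles of order $\beta$. □

**2.5. Theorem:** For every $\beta\in[1,\infty]$ and $s\ge1$, the least overhead of an implementation which is told $\beta$ and $s$ lies between

$$C^{-1}\log(1+\min\{\beta,s\})\quad\text{and}\quad C\log(1+\min\{\beta,s\}).$$

We shall prove the upper bound in Section 3 and the lower bound in Section 4. The implementations in Section 3 are deterministic and of the simple form (1.2), so they evaluate $c$ only once per run.

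## 3. ADAPTIVE IMPLEMENTATION

We first give a subprocedure which adapts the run length within one stage. In this section each run starts where the preceding one ended.

**3.1. Batch with Budget $J$:** ($J$ is a positive integer, and $2^p$ is the least power of two with $2^p\ge J$.)

1. Make one run of each of the lengths $1,2,4,\dots,2^p$.
2. Among these lengths, select one whose most recent run had the largest ratio of gain to length. Make a run of that length.
3. If the runs made in 2 have total length at least $J$, stop. Otherwise go to 2. □

**3.2. Lemma:** A batch takes at most $7J$ units of work. If it starts at $z$ in stage $k$, it ends with error at most

$$\max\big\{\Delta_k,\ e(z)-\Delta_k\min\{1,J/(2a_k)\}^\beta\big\}.$$

In particular, it leaves stage $k$ if $J\ge2a_k$.

**Proof:** Since $2^p<2J$, step 1 takes less than $4J$ units and the rest less than $3J$.

Suppose that the batch ends in stage $k$. Then each of its runs, of length $j$ say, gains at least $(\Delta_k/m_k)\min\{1,j/w_k\}^\beta$. If $J<w_k$, the longest run gains at least $\Delta_k(J/a_k)^\beta$, because $\beta\ge1$.

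If $J\ge w_k$, one of the lengths lies in $[w_k,2w_k)$, and every run of that length has ratio at least $\Delta_k/(2a_k)$. Hence, whenever a length is selected in step 2, the preceding run of the selected length had at least this ratio. These preceding runs are distinct, and their total length is at least $J$. The batch therefore gains at least $J\Delta_k/(2a_k)$. □

Next we combine batches so as to cross several stages of unknown relative difficulty. For $h$ a power of two, define finite sequences by concatenation:

$$\tau_1=(1),\qquad \tau_{2h}=(\tau_h,\ 4h-1,\ \tau_h).\tag{3.3}$$

By induction, the entries of $\tau_h$ have sum $2h\log h+1$, and the largest is $2h-1$. We say that one sequence *dominates* another if it has a subsequence which is termwise at least as large.

**3.4. Lemma:** Let $n$ be a positive integer. Then $n\tau_h$ dominates every sequence of at most $h$ positive integers whose sum is at most $nh$.

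**Proof:** Dividing the terms by $n$ and rounding up gives a sum less than $2h$. It is therefore enough to show that $\tau_h$ dominates every sequence of positive integers with sum at most $2h-1$. This is clear for $h=1$.

Assume it for $h$, and take a sequence with sum at most $4h-1$. If no partial sum exceeds $2h-1$, use the first copy of $\tau_h$ in $\tau_{2h}$. Otherwise, match the middle entry with the first term at which the partial sum exceeds $2h-1$. The terms before it have sum at most $2h-1$, and so do the terms after it. □

A *sweep of size* $n$ consists of batches whose budgets are the successive entries of $n\tau_h$, followed by the same sequence of batches once more. It takes at most $14n(2h\log h+1)$ units of work. Since errors never increase, Lemmas (3.2) and (3.4) give the following.

**3.5. Lemma:** Suppose that $e(z)\le\Delta_{k-1}$, $k\le l<k+h$ and $nh\ge2(a_k+\dots+a_l)$. Then a sweep of size $n$ from $z$ ends with error at most $\Delta_l$. □

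It remains to choose the sizes. Since $c^*$ is unknown, we cannot tell when a stage has been crossed. A small gain may mean either that the sweep was too small or that the problem is nearly solved. The rule below makes the next size proportional to the total effort which has so far produced gains comparable to, or smaller than, the latest one.

**3.6. Algorithm Model:** ($h$ is a power of two.)

0. Set $n_0=1$ and $i=0$.
1. Make a sweep of size $n_i$ from $z_i$, and call its end point $z_{i+1}$.
2. Set $\delta_i=c(z_i)-c(z_{i+1})$.
3. Set $U_i=\sum\{n_l: 0\le l\le i,\ \delta_l\le2^h\delta_i\}$ and $n_{i+1}=\lceil U_i/10\rceil$.
4. Increase $i$ by one and go to 1. □

**3.7. Theorem:** For every profile of finite order $\beta$ and every $s$, algorithm (3.6) constructs a $z_i$ with $e(z_i)\le\Delta_s$ within

$$C(1+\beta/h)^2(1+\log h)(W_s+h)$$

units of work. In particular, with $h=1$ its overhead is at most $C\beta^2$ for all finite $\beta$ and all $s$.

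**Proof:** Scale $c$ so that $\Delta_0=1$, and set $\theta=2^{-h}$, $\gamma=\theta^{1/\beta}$. Fix any finite initial segment of the iterations $i$ for which $e(z_{i+1})>\Delta_s$. Until the last paragraph we consider only these iterations.

Define the *band* $K=K(i)$ of iteration $i$ by $\theta^K<e(z_i)\le\theta^{K-1}$. It is nondecreasing in $i$, and $1\le K\le\lceil s/h\rceil$. Set

$$v_K=\frac2h\sum\{a_k:(K-1)h<k\le\min(Kh+1,s)\}.$$

Each $a_k$ occurs at most twice, so $\sum_Kv_K\le4W_s/h$. Call iteration $i$ *long* if $n_i\ge v_{K(i)}$, and *short* otherwise. By Lemma (3.5), a long iteration is the last one in its band.

*Step 1: very small gains come only from small sweeps.* Let $z_i$ be in stage $k$, and let $K=K(i)$. If $e(z_{i+1})\le\Delta_{k+1}$, then $\delta_i\ge\Delta_{k+1}$. Otherwise the sweep stays in stages $k$ and $k+1$. It contains two batches with budget at least $n_ih$, and one of them starts and ends in the same stage $k'\in\{k,k+1\}$. Since $k'\le\min(Kh+1,s)$, we have $2a_{k'}\le hv_K$, and Lemma (3.2) bounds the gain of this batch. In either case, since $\Delta_{k+1}\ge\theta^{K+1}$,

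$$\delta_i\ge\theta^{K+1}\min\{1,n_i/v_K\}^\beta.\tag{3.8}$$

Define the *depth* $d=d_i\ge0$ by $\theta^{K+d}<\delta_i\le\theta^{K+d-1}$. By (3.8), $\min\{1,n_i/v_K\}\le\gamma^{d-2}$. Hence a long iteration has depth at most 2, and a short iteration of depth $d$ satisfies

$$n_i<v_Kb_d,\qquad b_d=\min\{1,\gamma^{d-3}\}.\tag{3.9}$$

*Step 2: the short iterations of band $K$ and depth $d$ have total size at most $11v_Kb_d$.* Suppose that their total size first reaches $10v_Kb_d$ at iteration $i_0$. By (3.9), it is then less than $11v_Kb_d$.

Let $i\ge i_0$ be an iteration of band $K$ and depth at most $d$. Each iteration $l$ in the above total has $\delta_l\le\theta^{K+d-1}<2^h\delta_i$, and so is counted in $U_i$. Therefore $n_{i+1}\ge v_Kb_d$. Since $b_d$ is nonincreasing, (3.9) shows that iteration $i+1$, if it is in band $K$, is either long, and thus the last in the band, or short and of depth less than $d$. By induction from $i_0$, the band contains no further short iteration of depth $d$.

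*Step 3: the long iterations.* Let $Y$ be their total size. There are at most $\lceil s/h\rceil$ of them, and $n_0=1$, $n_{i+1}\le1+U_i/10$. If iteration $l$ is counted in $U_i$, then

$$\theta^{K(i)-1}\ge\delta_i\ge\theta\delta_l>\theta^{K(l)+d_l+1},$$

so that $K(l)\le K(i)\le K(l)+d_l+1$. Consider the long iterations $i+1$ for which $l$ is counted in $U_i$. All but the last of them lie in this range of bands, and they lie in distinct bands. There are therefore at most $d_l+3$ of them. Since $d_l+3\le5$ when $l$ is long,

$$Y\le\lceil s/h\rceil+\frac12Y+\frac1{10}\sum_{l\text{ short}}(d_l+3)n_l.$$

Solving for $Y$ and using Step 2, we obtain

$$\sum_in_i\le2\lceil s/h\rceil+\frac{44W_s}{5h}\sum_{d\ge0}(d+8)b_d.$$

The last sum is at most $38(1-\gamma)^{-2}$. Also $(1-\gamma)^{-1}\le1+\beta/(h\ln2)$ and $s\le W_s$. Thus

$$\sum_in_i\le C(1+\beta/h)^2(W_s+h)/h.$$

This bound does not depend on the segment chosen, so only finitely many iterations end with error above $\Delta_s$. The next iteration has size at most $1+\frac1{10}\sum_in_i$. Multiplying the total size by $14(2h\log h+1)$ completes the proof. □

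**Proof of the upper bound in Theorem (2.5):** If $\beta\le s$, use (3.6) with $\beta/2<h\le\beta$, and note that $h\le W_s$.

If $\beta>s$, take $s\le h<2s$ and make sweeps of sizes $1,2,4,\dots$. By Lemma (3.5), the first sweep with $nh\ge2W_s$ ends with error at most $\Delta_s$. The sizes up to this point have sum less than $8W_s/h$, so the work is at most $CW_s\log(1+s)$. □

**Comment:** If $c^*$ and $\Delta_0$ are known, one can make batches with budgets $1,2,4,\dots$, returning to budget 1 whenever the stage changes. By Lemma (3.2), this takes at most $56W_s$ units for every $\beta$. The logarithm in (2.5) is therefore the price of not knowing where the stages lie.

## 4. A LOWER BOUND FOR ALL IMPLEMENTATIONS

We shall construct a random algorithm in which short runs can appear to converge geometrically while heading for a false limit. Long runs expose such false progress, but they are wasted when the progress is real.

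**4.1. Theorem:** Let $\mu=\min\{\beta,s\}$. Every implementation has overhead at least $C^{-1}\log(1+\mu)$. This holds even if it is told $\beta$, $s$ and $\Delta_0$, and only profiles with all $m_k=1$ are admitted.

**Proof:** The overhead is at least 1 by Proposition (2.3), so we may suppose that $\mu$ is large. Let $R$ be the largest integer with $3\cdot2^R+2\le\mu$, and set $\Lambda=2^R$. We may assume that $R>25$.

*Step 1: the algorithm.* For every finite binary word $v$ and $r=1,\dots,R$, let $\xi(v,r)\in\{0,1\}$ be independent random variables, equal to 1 with probability $p_r=2^{-r}/R$. Call $v$ *marked* if some $\xi(v,r)=1$. In that case set $H(v)=2^r$ for the least such $r$, and otherwise set $H(v)=\infty$.

Let $\omega$ be the infinite word in which each marked prefix is followed by 0 and each unmarked prefix by 1. Let $T$ consist of the finite words in which every 0 follows a marked prefix. Let $z_0$ be the empty word, and set

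$$c(x)=-\sum_{i=1}^{|x|}(2-x_i)8^{-i},\qquad\Delta_0=2/7.$$

A *fault* of a word is a prefix $v1$ with $v$ marked. A run of length $j$ from $x$ *exposes* a fault $v1$ of the word $x1$ if

$$H(v)\le j\quad\text{or}\quad|v1|\le|x|-\Lambda.$$

Set $y_j(x)=v0$, where $v1$ is the shortest exposed fault. If no fault is exposed, set $y_j(x)=x1$. Then $y_j(x)\in T$. The digits after position $i$ contribute at most $\frac278^{-i}$ to $|c|$. It follows that every run from $x$ gains at least $8^{-|x|-1}$.

*Step 2: its profile.* Let $v$ be the longest common prefix of $x\in T$ and $\omega$, let $k=|v|$, and let $u=8^{-k-1}$. There are two possibilities:

- $x=v$, and then $c(x)-c(\omega)\in[\frac87u,\frac{16}7u]$;
- $x$ begins with $v1$ and $\omega$ with $v0$, and then $c(x)-c(\omega)\in(\frac67u,\frac97u]$.

Hence $c^*=c(\omega)$, and

$$\tfrac38\,8^{-k}\Delta_0<e(x)\le8^{-k}\Delta_0.\tag{4.2}$$

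In particular, $x$ is in stage $3k+1$ or $3k+2$. For the stages $3k+1,3k+2,3k+3$, take $m=1$, and take $w=2H(v)$ if $v$ is marked and $w=1$ otherwise.

We verify (2.2). If $v$ is unmarked, then $x=v$, and $y_j(x)=v1$ is a prefix of $\omega$. If $v$ is marked, then $v1$ is the shortest fault of $x1$, and if it is exposed, $y_j(x)=v0$ is a prefix of $\omega$. In both cases the new error is at most $\Delta_{3k+3}$. In the remaining case, $j<w/2$ and $|x|\le k+\Lambda$. The gain is then at least

$$8^{-\Lambda}u\ge2^{-3\Lambda-2}e(x)\ge(j/w)^\beta e(x).$$

So we have a profile of order $\beta$. The variables attached to successive prefixes of $\omega$ are independent, with the original distribution. Since $\sum_r2^rp_r=1$, we obtain

$$\mathbb EW_s\le3s.\tag{4.3}$$

*Step 3: an observer.* Write $x\succeq x'$ if $x$ is a prefix of $x'$, or if $x$ has 1 and $x'$ has 0 at the first position where they differ. This is a total order, in which the words with a given prefix form an interval.

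Alongside the implementation we run an observer, who keeps a word $X\in T$, initially empty. Each prefix $v1$ of $X$ is called a *link*, and carries a *level* in $\{0,\dots,R\}$.

The operation Test($r$) visits the links $v1$ of level $r-1$, shortest first, and reads $\xi(v,r)$. If the value is 0, the link is promoted to level $r$. At the first value 1, the observer replaces $X$ by $v0$, reads all variables attached to words beginning with $v1$, and ends the test.

During each unit of work the observer acts as follows.

(a) If the unit starts a run, it replaces $X$ by $X1$. The new link has level 0.

(b) If the unit brings a run to length $2^r$, $1\le r\le R$, it performs Test($r$).

(c) If the number of the unit is a multiple of $\Lambda$, it performs Test(1), ..., Test($R$).

The word $X$ only decreases in the order $\succeq$, so a link which disappears never returns. After (c), every link has level $R$, and hence $X$ is a prefix of $\omega$.

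We claim that, at the end of each unit, the point just produced is determined by the seed and the variables read, and that this point is $\succeq X$. We argue by induction. Suppose that the unit brings a run from $x$ to length $j$. When this run began we had $x\succeq X$. Hence $x1\succeq X$ held after (a), and has held ever since.

Let $v1$ be a common prefix of $x1$ and the current $X$. By the interval property, it has been a link since the run began. By (b), its level is at least $\min\{R,\lfloor\log j\rfloor\}$, so $H(v)>j$.

Suppose in addition that $|v1|\le|x|-\Lambda$. A run lengthens a word by at most one digit. It produces a word beginning with $v1$ only if it starts from such a word or produces $v1$ itself. Tracing $x$ back to $z_0$, we see that $v1$ became known at least $\Lambda$ units before $x$. By the induction hypothesis and the interval property, it has been a link since then. It has therefore passed through (c), and $v$ is unmarked.

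Thus no common prefix of $x1$ and $X$ is an exposed fault. If $x1$ is a prefix of $X$, it follows that $y_j(x)=x1$. Otherwise $x1$ begins with some $v1$ while $X$ begins with $v0$. The observer then knows $H(v)$ and all variables attached to words beginning with $v1$. These determine $y_j(x)$, which equals $v0$ or begins with $v1$. The claim follows.

Consequently, the choice of each test depends only on the seed and on variables already read. Given these, the variables which the test will read are independent, with their original distribution.

*Step 4: a potential.* Let $\Phi$ be the sum of the squared levels of the links. Action (a) does not change $\Phi$. Suppose that Test($r$) finds $n$ links of level $r-1$. The $t$-th is promoted with probability $(1-p_r)^t$ and disappears otherwise. The other links are unchanged or disappear. The conditional expected increase of $\Phi$ is therefore at most

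$$\sum_{t=1}^n\big[r^2(1-p_r)^t-(r-1)^2\big].$$

For $r=1$ this is at most $1/p_1$. For $r\ge2$, each term is at most $2r-1$. Since $(1-1/r)^2\ge\exp(-2/(r-1))$, a term is positive only if $t<2/((r-1)p_r)$. In all cases the expected increase is at most

$$6/p_r=6R\,2^r.\tag{4.4}$$

The sum of $2^r$ over the tests performed in the first $N$ units is at most $4N$, since (b) and (c) each contribute at most $2N$.

We may assume that the overhead $\rho$ is finite. Then $\mathbb EN_s\le3\rho s$ by (4.3), where the expectation now includes the random algorithm. Set $k^*=\lceil(s-1)/3\rceil$. Let $N'$ be the first multiple of $\Lambda$ at the end of which $|X|\ge k^*$. This is a stopping time for the observer.

By (4.2), a point with error at most $\Delta_s$ agrees with $\omega$ in its first $k^*$ digits. So does every word of $T$ below it in the order $\succeq$. Hence $N'\le N_s+\Lambda$.

At time $N'$, each 1 among the first $k^*$ digits of $\omega$ ends a link of level $R$. Each digit of $\omega$ equals 1 with probability at least $1-1/R$. We now sum (4.4) over the tests up to $N'$, first for a bounded number of tests, and then pass to the limit by Fatou's lemma. This gives

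$$R(R-1)k^*\le\mathbb E\,\Phi(N')\le24R\,(\mathbb EN_s+\Lambda).$$

Since $\Lambda\le k^*$ and $k^*\ge s/4$, we get $\mathbb EN_s\ge(R-25)s/96$. Thus $\rho\ge(R-25)/288$. As $R\ge\log\mu-3$, this proves the theorem, and with it Theorem (2.5). □

## 5. OPEN LOOP IMPLEMENTATION

We call an implementation *open loop* if it has the form (1.2) and its run lengths are chosen in advance, possibly at random. The descent test in step 3 is retained.

**5.1. Theorem:** Let $\beta\in[2,\infty]$ and $M\ge2s$, and admit only profiles with $m_1+\dots+m_s\le M$. The least overhead of an open loop implementation which is told $\beta$, $s$ and $M$ lies between $\frac1{32}\log M$ and $C\log M$. Without a bound $M$, every open loop implementation has infinite overhead, even for $s=1$.

**Proof:** For the upper bound, take a power of two $h$ with $M\le h<2M$, and use the run lengths $\tau_h,2\tau_h,4\tau_h,\dots$. The error is at most $\Delta_s$ as soon as the lengths used dominate the sequence formed by $m_1$ copies of $w_1$, then $m_2$ copies of $w_2$, and so on up to $w_s$.

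If $W_s>h$, Lemma (3.4) shows that this happens in the first block $n\tau_h$ with $nh\ge W_s$. If $W_s\le h$, it happens within the initial segment $\tau_{h'}$ of $\tau_h$, where $h'$ is the least power of two with $h'\ge W_s$. In both cases the work is at most $CW_s\log M$.

For the lower bound, let $P=\lfloor\log M\rfloor$. For $r=0,\dots,P-1$, consider the slowest algorithm of order 2 with

$$m_1=\lfloor M/2^{r+1}\rfloor,\qquad w_1=2^r,\qquad m_k=w_k=1\quad(k\ge2).$$

These profiles are admitted, and each has $W_s\le M$. Fix a sequence of lengths and cut it off after $t$ units, obtaining lengths $j_i$ with sum $t$. If the $r$-th algorithm has left stage 1 by then,

$$\sum_i2^r\min\{1,j_i/2^r\}^2\ge2^rm_1\ge M/4.$$

For every $j$, summing two geometric series gives $\sum_{r\ge0}2^r\min\{1,j/2^r\}^2\le4j$. Hence at most $16t/M$ of the $P$ algorithms have left stage 1. The mean of $N_s$ over the $P$ algorithms is therefore at least $(P+1)M/32$. This remains true after averaging over a random choice of lengths, so one of the algorithms has $\mathbb EN_s\ge\frac1{32}W_s\log M$. □

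## 6. APPLICATION TO CONVEX PROBLEMS

We shall now show that convexity produces profiles of finite order. Let $c$ be convex on a convex subset $T$ of a normed space, with a nonempty set $S$ of minimizers. Let $D:(0,\Delta_0]\to(0,\infty)$ be any nondecreasing function such that

$$\operatorname{dist}(z,S)\le D(e(z))\quad\text{whenever }0<e(z)\le\Delta_0.\tag{6.1}$$

**6.2. Theorem:** Suppose that, for some $B>0$, $q>1$ and $\alpha>0$,

$$c(y_j(z))\le c(u)+B\|z-u\|^qj^{-\alpha}\quad\text{for all }z,u\in T,\ j\ge1.\tag{6.3}$$

Set $\beta=\max\{1,\alpha/(q-1)\}$ and $w_k=\lceil(2BD(\Delta_{k-1})^q/\Delta_k)^{1/\alpha}\rceil$. Then, for every $s$, algorithm (3.6) with $h=1$ reaches error $\Delta_s$ within $C\beta^2(w_1+\dots+w_s)$ units of work.

**Proof:** Let $z$ be in stage $k$ and let $\lambda\in[0,1]$. Apply (6.3) with $u=z+\lambda(z^*-z)$, and take the infimum over $z^*\in S$. By convexity and the definition of $w_k$,

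$$e(y_j(z))\le\big[1-\lambda+\tfrac12\lambda^q(w_k/j)^\alpha\big]e(z).$$

For $\lambda=\min\{1,j/w_k\}^\beta$, the bracket is at most $1-\lambda/2$. Thus $(2,w_k)$ is a profile of order $\beta$, and Theorem (3.7) applies. □

The truncation rule uses none of $B,q,\alpha,D,c^*,\Delta_0,s$.

Now let $T=R^n$ with the Euclidean norm, and let $\nabla c$ be $L$-Lipschitz. The accelerated method of [12, Theorem 2], with prox-function $\frac12\|\cdot-z\|^2$, uses $j$ gradients to produce a point $y$ such that $c(y)\le c(u)+2L\|z-u\|^2/(j(j+1))$ for all $u$. So (6.3) holds with $B=2L$ and $q=\alpha=2$. We shall show that the resulting bound cannot be improved even by methods which are not of the form (1.2).

**6.4. Theorem:** Suppose that $D$ is nondecreasing, that $D(t)/t$ is nonincreasing, and that $D(t)\ge20\sqrt{t/L}$ on $(0,\Delta_0]$. Let $\mathcal F$ be the class of convex costs on $R^n$ which have an $L$-Lipschitz gradient and a minimizer, and which satisfy $e(0)\le\Delta_0$ and (6.1). Set

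$$\Gamma_s=\sum_{k=1}^sD(\Delta_k)\sqrt{L/\Delta_k}.$$

(a) Algorithm (3.6), with $h=1$, $z_0=0$ and the above subalgorithm, reaches error $\Delta_s$ on every cost in $\mathcal F$ within $C\Gamma_s$ evaluations of the cost and its gradient. It needs to know only $L$.

(b) If $n\ge\Gamma_s$, then for every deterministic method based on such evaluations there is a cost in $\mathcal F$ for which the first $\lceil\Gamma_s/480\rceil$ evaluated points all have error greater than $\Delta_s$.

**Comment:** The two monotonicity conditions hold for the function $t\mapsto\sup\{\operatorname{dist}(z,S):e(z)\le t\}$ of any convex cost for which it is finite. The last condition strengthens by a constant factor the inequality $\operatorname{dist}(z,S)\ge\sqrt{2e(z)/L}$, which follows from smoothness. For powers $D$ we recover the classical rates of [4]. The proof of (b) is a multiscale version of the smoothed maximum construction in [13].

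**Proof:** Part (a) follows from Theorem (6.2), since $D(\Delta_{k-1})\le2D(\Delta_k)$ and each term of $\Gamma_s$ is at least 20.

For (b), scale the cost so that $L=1$. Write $D_k=D(\Delta_k)$ and $\kappa_k=D_k/\sqrt{\Delta_k}$.

*Step 1: selection of scales.* Let $I$ be the set of $k\in\{1,\dots,s\}$ such that $\kappa_l\le2^{|l-k|/4}\kappa_k$ for all $l\in\{1,\dots,s\}$. Given $l$, choose $k$ to maximize $2^{-|l-k|/4}\kappa_k$. Then $k\in I$ by the triangle inequality, and $\kappa_l\le2^{-|l-k|/4}\kappa_k$. Therefore $\Gamma_s\le12\sum_{k\in I}\kappa_k$. For $k\in I$, geometric summation also gives

$$\sum_{l=k}^{s}D_l^2\le4D_k^2,\qquad\sum_{l=1}^{k}(D_l/\Delta_l)^2\le4(D_k/\Delta_k)^2.\tag{6.5}$$

*Step 2: the cost.* Assign to each $k\in I$, in increasing order, a block of $P_k=\lfloor\kappa_k/20\rfloor\ge\kappa_k/40$ consecutive indices $i$. Their total number $P$ satisfies $\Gamma_s/480\le P\le\Gamma_s/20$. Within block $k$, let $t_i$ take the successive values $\Delta_k(2-\nu/P_k)$, $\nu=0,\dots,P_k-1$, and set $g_i=10\Delta_k\sqrt{P_k}/D_k$. Then $g_i^2<\Delta_k/P_k$, and hence

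$$t_i-g_i^2>\Delta_s,\qquad t_i-g_i^2>t_l\quad(l>i).\tag{6.6}$$

For orthonormal vectors $u_1,\dots,u_P$, let $Q$ be the set of points $x=\sum_ix^iu_i$ with $0\le x^i\le t_i/g_i$. Define

$$c(z)=\min_{x\in Q}\Big\{\max_i(t_i-g_ix^i)+\tfrac12\|z-x\|^2\Big\}.\tag{6.7}$$

This is a Moreau envelope. It is convex, and its gradient is 1-Lipschitz and equals $z-x$, where $x$ is the minimizer in (6.7). Its minimum is 0, attained at $\hat x=\sum_i(t_i/g_i)u_i$, and $c(0)\le t_1\le\Delta_0$.

Suppose that $c(z)=t\in(0,\Delta_0]$, with minimizer $x$ in (6.7). Then $0\le\hat x^i-x^i\le\min\{t,t_i\}/g_i$, so

$$\|x-\hat x\|^2\le\frac1{100}\sum_{k\in I}D_k^2\min\{t/\Delta_k,2\}^2.$$

Apply (6.5) at the last $k\in I$ with $\Delta_k\ge t$, and at the first $k\in I$ with $\Delta_k<t$. By the monotonicity of $D(t)/t$ and of $D$, the two corresponding parts of the sum are at most $4D(t)^2$ and $16D(t)^2$. Hence

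$$\|z-\hat x\|\le\sqrt{2t}+D(t)/\sqrt5\le D(t),$$

and $c\in\mathcal F$.

*Step 3: choice of the vectors.* When the method presents its $i$-th point $z_i$, $i\le P$, choose $u_i$ orthogonal to $z_1,\dots,z_i$ and to $u_1,\dots,u_{i-1}$. This is possible because $n\ge2P$. Answer with the value and gradient of the *restricted* function, defined as in (6.7) using only the indices $1,\dots,i$.

Let $x$ be the restricted minimizer at $z_i$. Since $\langle z_i,u_i\rangle=0$, we have $x^i\le g_i$, for otherwise decreasing $x^i$ would lower the objective. The restricted maximum at $x$ is thus at least $t_i-g_i^2$. By (6.6), adding the later indices with $x^l=0$ does not change the objective at $x$.

On the other hand, all later $u_l$ are orthogonal to $z_i$. The full objective at any point of $Q$ is therefore at least the restricted objective at its first $i$ coordinates. Hence $x$ also solves (6.7). So all the answers are correct for the final cost, and $c(z_i)>\Delta_s$ by (6.6). □

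## 7. CONCLUSION

The adaptive and open loop approaches, both of which can preserve convergence, differ greatly in efficiency. For profiles of a fixed finite order, the observed decreases of the cost suffice to come within a constant factor of the work guaranteed by the profile. With no assumption on early truncation, a factor of order $\log\log(1/\varepsilon)$ is necessary and sufficient. Open loop rules admit no such bounds when $\beta\ge2$.

Our standard of comparison is the best guarantee that a profile provides. A fortunate sequence of truncations may do better on a particular problem. The lower bound of Section 4 concerns implementations which see only points and costs, and it need not hold when the subalgorithm also supplies lower bounds on $c^*$. We have not tried to make the constants small. It remains open whether one implementation, told neither $\beta$ nor $s$, can attain the bound of Theorem (2.5) for all of their values.
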